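# The Price of a Secret in Information Elicitation: Random Audits Are Nearly Optimal in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer wants one fact from a seller whose beliefs also depend on a secret. Zohar and Rosenschein showed that asking for the fact alone can make truthfulness impossible. We ask how much of the secret must be disclosed when the two agents may hold any finite conversation. Payments lie in $[0,B]$, a lie must cost the seller one unit, and the buyer's evidence arrives after the conversation.

We prove a lower bound on the disclosed Shannon information that does not depend on the number of rounds or the length of the messages. Suppose that the fact is a fair bit, the secret has $m$ conditionally independent and identically distributed parts, and the buyer makes $t$ random spot checks. If $k$ checks of one part say nothing about the fact, then for large $m$ every truthful mechanism leaks $\Omega(m/(Bt)^{1+1/k})$ bits. It follows that for every $B\ge16$ and every $t$ there are scenarios in which the least possible leak is a $1/(Bt)$ fraction of the secret, up to a factor $O(\log Bt)$. A simple random audit attains this.

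We also study threshold tests for the average of a continuous function of $m$ forecasts, with one spot check. At small tolerance and for large $m$, quadratic functions leak on the order of $m/B^2$ bits. For every non-polynomial function, including entropy, the exponent of $1/B$ tends to 1 as the tolerance tends to zero.

## Introduction

"Three may keep a secret," wrote Benjamin Franklin, "if two of them are dead." An agent that sells information has reason to share his worry. Its conclusions rest on data that it would like to keep, and a buyer who doubts a conclusion will want to see some of that data.

Zohar and Rosenschein (2006) gave this conflict a precise form. Their seller knows a variable that is for sale and another that is secret, and it is paid according to its report and an outcome observed later. If the seller discloses both variables, truthful payments exist apart from degenerate cases. If it discloses only the first, there may be no payments that work for all secrets.

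This leaves open everything between the two extremes. The buyer could ask a few follow-up questions, choose them at random, and adapt them to earlier replies. The seller could randomize its replies to cover its tracks. Zero-knowledge proofs show how much a conversation can sometimes establish while revealing very little. We ask whether a well-designed conversation can do the same for the sale of information.

### Our Setting

One mechanism is always at hand when full disclosure works. The buyer asks for the fact, occasionally demands the secret as well, and raises the payment on those occasions. We call this a *random audit*. It buys secrecy with money, since doubling the largest payment halves the frequency of disclosure.

The real question is therefore the rate of exchange between the two. We fix the cost of a lie at one unit, cap payments at $B$, and measure the information that the conversation carries about the secret. The seller is risk-neutral, and neither agent is computationally limited. As in Zohar and Rosenschein's model, the buyer commits to the mechanism and sees its evidence only after the seller has spoken.

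### Contribution of the Paper

Our main result, Theorem 1, bounds the leak of every finite interactive mechanism. It concerns the sale of a fair bit, when the secret consists of many conditionally independent parts and a few checks of one part are uninformative. It also covers mechanisms that work only part of the time, provided they work with probability above one half.

Theorem 2 shows that the bound is tight in the worst case up to a logarithm. In the scenarios constructed there, the best mechanism satisfies

$$\text{leak}\times\text{largest payment}\times\text{number of checks}\;\approx\;\text{length of the secret},$$

where the two sides differ by a factor at most logarithmic in the payment and the number of checks. No conversation improves on a random audit by more than that factor. In particular, with fixed payments and checks, selling one bit can disclose a constant fraction of an arbitrarily long secret. With a trusted third party, the same sale discloses a bounded number of bits.

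Theorem 3 applies the bound to natural questions about a forecaster, such as whether its beliefs have high entropy.

We first describe the model and two ways of using full revelation sparingly. We then prove the lower bound and give mechanisms that approach it. Related work and open questions come last.

## The Model

A *scenario* is a commonly known joint distribution of three finite random variables. The buyer wants to learn $X$, the seller's secret is $S$, and $\Omega$ is used for verification. The seller knows the *state* $(x,s)$ but not the value of $\Omega$.

A *mechanism* is a finite rooted tree of any size. At a buyer's node, the next edge is drawn from a fixed distribution and announced. At a seller's node, the seller chooses the edge. The leaf that is reached is the *transcript* $\Pi$. Given the state, it is independent of $\Omega$.

The buyer then observes $\Omega$, makes a payment in $[0,B]$, and adopts a conclusion $\hat X$. Both may depend on $\Pi$, on $\Omega$, and on fresh coins. We call $B$ the *stake*. Coins that the buyer tosses in private during the conversation add nothing, since each of its moves can be drawn from its conditional distribution given the history.

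### Proper Mechanisms

A *strategy* assigns a distribution over edges to every seller's node. Let $U(x,s)$ be the highest expected payment that a strategy can earn in state $(x,s)$.

**Definition 1.** *A mechanism is* proper *for state $(x,s)$ if, in that state, every strategy satisfies*

$$E[\text{payment}]\le U(x,s)-\Pr(\hat X\ne x). \tag{1}$$

*Its* confidence *$\theta$ is the probability of the states for which it is proper.*

Thus a private interest in the conclusion that is worth less than one unit cannot make the seller lie. Some such unit is needed, because arbitrarily rare audits already give strict but negligible incentives. For a one-message mechanism selling a fair bit independent of $S$, Zohar and Rosenschein's investment constraint has this form, with a unit of twice the cost of learning $X$.

In every state the seller follows some optimal strategy, which may be randomized.

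**Definition 2.** *The* leak *is the conditional mutual information $I(S;\Pi\mid X)$.*

Information and entropy are measured in nats. Our lower bounds hold however the seller chooses among optimal strategies. Our upper bounds refer to the truthful ones.

## Full Revelation Mechanisms

Say that *full revelation has stake $B_0$* if there are payments $u_{\omega,x,s}\in[0,B_0]$ for which reporting the true state is optimal, and any report with the wrong $x$ loses at least 1 in expectation.

**Proposition 1.** *If full revelation has stake $B_0$ and $B\ge B_0$, there is a mechanism with stake $B$, confidence 1, and leak $(B_0/B)\,H(S\mid X)$.*

**Proof:** The seller announces $x$. With probability $B_0/B$ it is then asked for $s$ and paid $(B/B_0)u_{\omega,x,s}$. Otherwise it is paid nothing. Expected payments are the same as under full revelation, and $s$ is disclosed exactly when an audit occurs. □

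Zohar and Rosenschein observed that a trusted third party cannot be expected to hide the secret completely, since the payment reflects it. That disclosure can nevertheless be made very small.

**Proposition 2.** *Suppose full revelation has stake $B_0$, and $B\ge 2B_0$. A trusted third party can provide the same incentives with payments in $[0,B]$, while showing the buyer only $X$ and a payment $P$ with $I(S;P\mid X,\Omega)\le 6(B_0/B)^2$.*

**Proof:** The third party hears $(x,s)$ and forwards $x$. It sets $P=B$ with probability $\frac14+u_{\omega,x,s}/B$, and $P=0$ otherwise. This shifts all expected payments by a constant. The divergence of a coin of bias $\frac14+a$ from one of bias $\frac14$ is at most $16a^2/3$. Here $a\le B_0/B$, and the mutual information is at most the average of these divergences. □

The leak in Proposition 1 grows with the secret and falls as $1/B$. The leak in Proposition 2 does not grow with the secret and falls as $1/B^2$. We shall see that in the worst case two agents on their own can do little better than the first.

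## Partial Revelation Mechanisms

Start with a *base scenario* $(\Omega_0,X,S_0)$ in which $X$ is a fair bit. The *composite scenario with $m$ parts and $t$ checks* is formed as follows.

1. Draw $X$. Draw $S_1,\dots,S_m$ independently from the law of $S_0$ given $X$. The secret is $S=(S_1,\dots,S_m)$.
2. A *check* is a pair $(J,O)$, where $J$ is uniform in $\{1,\dots,m\}$ and $O$ has the law of $\Omega_0$ in state $(X,S_J)$.
3. The variable $\Omega$ consists of $t$ checks, which are independent given $(X,S)$.

Write $q_j$ for the probability vector of $\Omega_0$ in state $(X,S_j)$, and $\mathbf q=(q_1,\dots,q_m)$. Write $E_x$ for expectation given $X=x$.

**Definition 3.** *The base scenario is* $k$-blind *if $k$ independent draws of $\Omega_0$, all from the same state $(X,S_0)$, are jointly independent of $X$.*

The probability of a sequence of draws is the expectation of a monomial in $q_1$. So $k$-blindness says that

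$$E_0\,P(q_1)=E_1\,P(q_1)\quad\text{for every polynomial } P \text{ of degree at most } k. \tag{2}$$

For $k=1$ this puts a common point in the convex hulls of the two sets of beliefs. No hyperplane can then separate them, which is the obstacle that Zohar and Rosenschein identified. For example, let $\Omega_0$ be a fair coin when $X=0$, and a copy of a secret fair bit when $X=1$. This scenario is 1-blind, and the buyer is asking whether the seller knows anything at all.

### The Leak of Partial Revelation Mechanisms

**Theorem 1.** *Let the base scenario be $k$-blind, with $k\ge1$. Consider any mechanism for the composite scenario with stake $B\ge1$ and confidence $\theta>\frac12$, and put $\delta=2\theta-1$. If $t=1$, or if $m\ge4t(32Bt/\delta)^{1/k}$, then*

$$I(S;\Pi\mid X)\;\ge\;2m\left(\frac{\delta}{32Bt}\right)^{1+1/k}.$$

The proof has three steps. First, a seller who discloses little would lose little if it were charged for disclosure. Second, the value of the conversation under such a charge is an analytic function of the seller's beliefs, on a complex domain that does not shrink as the tree grows. Third, such a function has nearly the same mean under $X=0$ and $X=1$, so it cannot reward the truth.

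### Charging for Disclosure

Fix a tree, a *reference strategy* $\rho$, and a price $\eta>0$. Given a real payoff $g_\pi$ for each leaf $\pi$, assign values to the nodes from the bottom up. A leaf has value $g_\pi$. A node whose children $c$ have values $W_c$ has value

$$\sum_c b(c)\,W_c\quad\text{if it is the buyer's,}\qquad \eta\ln\sum_c\rho(c)\,e^{W_c/\eta}\quad\text{if it is the seller's.} \tag{3}$$

Here $b$ and $\rho$ are the distributions over edges at that node. Let $W(g)$ be the value of the root, and let $P_\sigma$ be the law of the transcript under a strategy $\sigma$.

**Lemma 1.** *For every strategy $\sigma$,*

$$E_{P_\sigma}[g]-\eta\,\mathrm{KL}(P_\sigma\|P_\rho)\;\le\;W(g)\;\le\;\max_{\sigma'}E_{P_{\sigma'}}[g].$$

**Proof:** The value of a seller's node is at most the largest value of a child. Backward induction gives the upper bound.

For the lower bound we may assume the divergence is finite. At each seller's node that $\sigma$ reaches, Jensen's inequality gives

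$$\eta\ln\sum_c\rho(c)e^{W_c/\eta}\;\ge\;\sum_c\sigma(c)\Big(W_c-\eta\ln\frac{\sigma(c)}{\rho(c)}\Big).$$

Apply this repeatedly from the root. The buyer's probabilities are the same in $P_\sigma$ and $P_\rho$, so the logarithms along the path to $\pi$ add up to $\ln(P_\sigma(\pi)/P_\rho(\pi))$. □

### The Geometry of the Charged Value

Differentiating (3) produces terms from every level of the tree. We control all of them together by allowing complex payoffs.

**Lemma 2.** *The function $W$ extends holomorphically to the set of complex vectors $g$ with $\max_\pi|\operatorname{Im}g_\pi|<\frac32\eta$. On this set,*

$$|\operatorname{Im}W(g)|\le\max_\pi|\operatorname{Im}g_\pi|.$$

**Proof:** Put $a=\max_\pi|\operatorname{Im}g_\pi|$. We show by induction that the value of every node is holomorphic and has imaginary part in $[-a,a]$. This holds at the leaves, and it is preserved by the averages at the buyer's nodes.

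At a seller's node, each number $e^{W_c/\eta}$ lies in the sector

$$\{re^{i\alpha}: r>0,\ |\alpha|\le a/\eta\}.$$

Since $a/\eta<3/2$ is less than a right angle, this sector is convex and lies in the open right half-plane. It therefore contains the $\rho$-average of these numbers. The principal logarithm is holomorphic on that half-plane, and $\eta$ times the logarithm of the average has imaginary part in $[-a,a]$. □

### Exchanging the Parts of the Secret

Let $v(\pi,\omega)\in[0,2B]$ be any reward. For a tuple $\mathbf q$ of probability vectors, let $g_\pi(\mathbf q)$ be the expectation of $v(\pi,\Omega)$ when checks of part $j$ are drawn from $q_j$. This is defined even for tuples that belong to no state.

**Lemma 3.** *Let the base scenario be $k$-blind. Let $R\ge2$, suppose that $t=1$ or $m\ge2tR$, and set $\eta=4BtR/m$. For every reference strategy,*

$$\big|E_0\,W(g(\mathbf q))-E_1\,W(g(\mathbf q))\big|\le\frac{32Bt}{R^k}.$$

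**Proof:** Fix a part $j$ and the vectors of all the other parts. Let $F(q)$ be the value of $W(g(\mathbf q))$ when $q_j=q$. Let $\bar q$ be the uniform probability vector. For a probability vector $q$, consider

$$f(z)=F(\bar q+z(q-\bar q)).$$

Along this line the law of one check is $Q_z=Q_0+zD$. Here $Q_0$ is a probability vector, the entries of $D$ sum to zero, and $\|D\|_1\le2/m$. The payoffs are the polynomials

$$g_\pi(z)=B+\langle v(\pi,\cdot)-B,\;Q_z^{\otimes t}\rangle .$$

Since $|v-B|\le B$, expanding the tensor power gives, for complex $|z|\le R$,

$$|g_\pi(z)-g_\pi(0)|\le B\big((1+2R/m)^t-1\big)\le\frac{4BtR}{m}=\eta.$$

The second inequality is immediate for $t=1$. Otherwise it follows from $e^y-1\le2y$ on $[0,1]$.

Each $g_\pi(0)$ is real. By Lemma 2, $f$ is holomorphic on a neighborhood of the disc $|z|\le R$, and $|\operatorname{Im}f|\le\eta$ on the disc. Write $f(z)=\sum_n a_nz^n$. For $n\ge1$, with $\alpha$ a uniformly random angle,

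$$a_nR^n=2i\,E_\alpha\big[e^{-in\alpha}\operatorname{Im}f(Re^{i\alpha})\big].$$

Hence $|a_n|\le2\eta R^{-n}$. The sum $a_0+\dots+a_k$ equals $P(q)$, where $P$ is the Taylor polynomial of $F$ of degree $k$ at $\bar q$. Setting $z=1$ and using $R\ge2$, we obtain

$$|F(q)-P(q)|\le\sum_{n>k}2\eta R^{-n}\le4\eta R^{-k-1}\quad\text{for every probability vector } q.$$

By (2), $P(q_j)$ has the same mean under both conditional laws of $q_j$. Changing from one law to the other therefore moves the mean of $F(q_j)$ by at most $8\eta R^{-k-1}$, whatever the other vectors are.

The parts are independent given $X$, so we can change their laws one at a time. The total change is at most $8m\eta R^{-k-1}=32BtR^{-k}$. □

**Proof:** [of Theorem 1] Set $R=2(32Bt/\delta)^{1/k}$ and $\eta=4BtR/m$. The conditions of Lemma 3 hold, and $32BtR^{-k}\le\delta/2$.

For each $x\in\{0,1\}$ we define a charged value $W_x(\mathbf q)$. Its reward $v_x(\pi,\omega)$ is the expected payment plus the probability that $\hat X=x$, given $\pi$ and $\omega$. This lies in $[0,B+1]\subseteq[0,2B]$. Its reference strategy $\rho_x$ uses, at each seller's node, the conditional law of the seller's actual move given $X=x$ and given that the node is reached. At nodes of probability zero it is arbitrary.

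The buyer's moves do not depend on the state, so $P_{\rho_x}$ is the law of $\Pi$ given $X=x$. Let $\sigma_{x,s}$ be the seller's strategy in state $(x,s)$, and put $K_{x,s}=\mathrm{KL}(P_{\sigma_{x,s}}\|P_{\rho_x})$. Then

$$E\,K_{X,S}=I(S;\Pi\mid X).$$

Suppose the mechanism is proper for $(x,s)$. By (1), the optimal strategy $\sigma_{x,s}$ leads to $\hat X=x$ with certainty. Also by (1), no strategy earns more than $U(x,s)$ even with a bonus of 1 for the wrong conclusion. Lemma 1 gives

$$W_x(\mathbf q)\ge U(x,s)+1-\eta K_{x,s},\qquad W_{1-x}(\mathbf q)\le U(x,s).$$

In any other state it still gives

$$W_x(\mathbf q)\ge U(x,s)-\eta K_{x,s},\qquad W_{1-x}(\mathbf q)\le U(x,s)+1.$$

Subtracting and averaging over states,

$$E[W_X-W_{1-X}]\ge\delta-\eta\,I(S;\Pi\mid X).$$

On the other hand, $X$ is a fair bit, so Lemma 3 gives

$$E[W_X-W_{1-X}]=\tfrac12(E_0W_0-E_1W_0)+\tfrac12(E_1W_1-E_0W_1)\le\delta/2.$$

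Thus $I(S;\Pi\mid X)\ge\delta/(2\eta)=\delta m/(8BtR)$, which is the stated bound. □

## Finding Mechanisms That Leak Little

We now compare Theorem 1 with what mechanisms can achieve, first in the worst case and then for statistics of forecasts.

### Auditing Part of the Secret

**Theorem 2.** *Let $B\ge16$, $t\ge1$, $m\ge8t$, and $k=\lceil\log_2(32Bt)\rceil$. There is a composite scenario with $t$ checks in which $S$ is a uniform string of $8km$ bits, independent of $X$, and full revelation has stake 8. In this scenario the infimum $L$ of the leak, over mechanisms with stake $B$ and confidence 1, satisfies*

$$\frac{H(S)}{180\,k\,Bt}\;\le\;L\;\le\;\frac{18\,H(S)}{Bt}.$$

**Proof:** We use the estimate $\sum_{i\le r}\binom{\ell}{i}\le(e\ell/r)^r$ with $\ell=32k$.

Choose $c_1,\dots,c_\ell\in\mathbb F_2^{8k}$ so that any $k$ of them are linearly independent. This can be done greedily. Each new vector must avoid the sums of fewer than $k$ earlier ones, and there are at most $(32e)^k<2^{8k}$ such sums. For $s\in\mathbb F_2^{8k}$, put $C(s)=(\langle c_i,s\rangle)_{i\le\ell}$.

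At most $2^{8k}(8e)^{4k}<2^{\ell}$ strings lie within Hamming distance $4k$ of some $C(s)$. Choose a string $w$ that does not. The *word* of $(x,s)$ is $C(s)+xw$. Since $C$ is linear, words with different values of $x$ differ in more than $\ell/8$ positions.

In the base scenario, $X$ and $S_0\in\mathbb F_2^{8k}$ are uniform and independent. The variable $\Omega_0$ is a uniform position together with the bit of the word at that position. Given $X$, any $k$ distinct positions carry independent fair bits, so the scenario is $k$-blind. In the composite scenario, full revelation has stake 8: pay 8 if the first check agrees with the reported state, and 0 otherwise.

For the lower bound, note that $(32Bt)^{1/k}\le2$. Theorem 1 applies with $\delta=1$ and gives $L\ge m/(32Bt)$. Now substitute $H(S)=8km\ln2$ and use $256\ln2<180$.

For the upper bound we use the following mechanism.

**Mechanism 1 [Partial Audit]:**

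1. The seller announces $x$, which the buyer adopts.
2. With probability $16/B$, the seller is asked to name the first $\lceil m/t\rceil$ parts of its secret.
3. The buyer takes the first check that falls in a named part, and pays $B$ if it agrees with the word implied by the seller's reports. In all other cases the payment is 0.

During an audit, some check falls in a named part with probability at least $1-(1-1/t)^t>\frac12$. A truthful seller is then always paid. A seller who lied about $x$ fails that check with probability more than $\frac18$, whichever parts it names. A lie thus costs at least $\frac{16}{B}\cdot\frac12\cdot\frac B8=1$.

The leak is $\frac{16}{B}\cdot\frac{\lceil m/t\rceil}{m}H(S)$. Since $m\ge8t$, this is at most $18H(S)/(Bt)$. □

Taking $t=1$ and comparing with Proposition 1 gives the worst case over all scenarios in which full revelation has stake 8. For $B\ge16$, the largest fraction of $H(S\mid X)$ that a mechanism with confidence 1 can be forced to leak is at least a constant times $1/(B\log B)$, and at most $8/B$.

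The scenario in Theorem 2 depends on $Bt$ through $k$. If $k$ is held fixed instead, a single base scenario gives the exponent $1+1/k$ for all stakes.

### Questions About Forecasts

The lower bound does not need coded secrets. Suppose the seller assigns probabilities $p=(p_1,\dots,p_m)$ to $m$ events. After the conversation, the buyer observes a uniform index $J$ and the outcome $O\in\{0,1\}$ of that event. The buyer is interested in

$$\Phi(p)=\frac1m\sum_j\varphi(p_j),$$

where $\varphi:[0,1]\to\mathbb R$ is continuous. With $\varphi(y)=\max(y,1-y)$ this is the accuracy that the seller expects to achieve. With $\varphi(y)=y(1-y)$ it is the expected Brier loss. With the binary entropy function it is the entropy of the seller's belief about $(J,O)$, less $\ln m$.

A mechanism is a *test at level $\tau$ with tolerance $\Delta>0$* if it is proper with answer 0 whenever $\Phi(p)\le\tau-\Delta$, and with answer 1 whenever $\Phi(p)\ge\tau+\Delta$. Its *worst-case leak* is the supremum of $I(p;\Pi)$ over finitely supported distributions of $p$. This quantity includes the answer itself, which accounts for at most $\ln2$.

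**Theorem 3.** *Fix a continuous $\varphi$ and a tolerance $\Delta>0$.*

*(a) Let $k\ge1$, and suppose the uniform distance from $\varphi$ to the polynomials of degree at most $k$ exceeds $\Delta$. There are $\tau$ and $m_0$ such that, for all $m\ge m_0$ and $B\ge1$, every test at level $\tau$ with stake $B$ has worst-case leak at least $2m(64B)^{-1-1/k}$.*

*(b) For every $\tau$ there is a constant $C$ such that, for all $m$ and all $B\ge C$, some test with stake $B$ has worst-case leak at most $\ln2+Cm/B$.*

*(c) If $\varphi$ is a polynomial of degree at most 2 and $m\ge B^2$, the bound in (b) can be replaced by $\ln2+Cm/B^2$. If $\varphi$ is affine, it can be replaced by $\ln2$.*

For a non-polynomial $\varphi$, part (a) applies with any given $k$ once $\Delta$ is small enough. The exponent in (b) therefore cannot be improved uniformly in the tolerance. For a quadratic $\varphi$ and small $\Delta$, parts (a) and (c) match up to constants. Among non-affine functions, only quadratics allow a leak of order $m/B^2$ at every level and tolerance.

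**Proof:** *(a)* Let $d>\Delta$ be the distance, attained by a polynomial $P$. By Chebyshev's alternation theorem, there are points $y_0<\dots<y_{k+1}$ at which $\varphi-P$ takes the values $d$ and $-d$ alternately.

The divided-difference weights $1/\prod_{l\ne i}(y_i-y_l)$ also alternate in sign, and they annihilate every polynomial of degree at most $k$. Normalizing their positive and negative parts gives two probability distributions with the same first $k$ moments. Their means of $\varphi$ differ by $2d$. Call them $\mu_0$ and $\mu_1$, where $\mu_1$ has the larger mean, and let $\tau$ be the midpoint of the two means.

Let $X$ be a fair bit, and draw the $p_j$ independently from $\mu_X$. This is a composite scenario with a $k$-blind base. By the law of large numbers, every test at level $\tau$ has confidence at least $3/4$ once $m\ge m_0$, where $m_0$ does not depend on the test. Given $p$, the transcript is independent of $X$, so $I(p;\Pi)\ge I(p;\Pi\mid X)$. Now apply Theorem 1 with $t=1$ and $\delta\ge\frac12$.

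*(b)* We may assume that both answers can occur, since otherwise no conversation is needed. By uniform continuity there is $A>0$ with

$$|\varphi(y)-\varphi(y')|\le\Delta/4+A(y-y')^2.$$

Writing $D(r,p)=\frac1m\sum_j(r_j-p_j)^2$, we get

$$|\Phi(r)-\Phi(p)|\le\Delta/4+A\,D(r,p). \tag{4}$$

Choose a finite grid $G\subset[0,1]$ that comes within $\sqrt{\Delta/(4A)}$ of every point of $[0,1]$.

**Mechanism 2 [Rounded Audit]:**

1. The seller announces $x$, which the buyer adopts.
2. With probability $A/(\Delta B)$, the seller must name $r\in G^m$. We require $\Phi(r)\le\tau-\Delta/2$ if $x=0$, and $\Phi(r)\ge\tau+\Delta/2$ if $x=1$.
3. The payment is $B(1-(r_J-O)^2)$ after an audit, and 0 otherwise.

The expected payment is $-(A/\Delta)D(r,p)$ plus a term that depends only on $p$. By (4), a truthful seller may name the rounding of $p$, which has $D(r,p)\le\Delta/(4A)$. After a lie, every permitted $r$ has $|\Phi(r)-\Phi(p)|\ge3\Delta/2$, and hence $D(r,p)\ge5\Delta/(4A)$. A lie therefore costs at least 1. The worst-case leak is at most $\ln2+\frac{A}{\Delta B}\,m\ln|G|$.

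*(c)* Write $\varphi(y)=\alpha y^2+\beta y+\gamma$. Choose a positive integer $K$ with $4|\alpha|/K^2\le\Delta/2$. Let $G$ consist of the multiples of $1/K$ in $[-K,K]$. For an integer $n\le m$ chosen below, divide the events into groups with sizes between $n$ and $2n$.

**Mechanism 3 [Random Sums]:**

1. The seller announces $x$, which the buyer adopts. Put $\xi=2x-1$.
2. The buyer announces independent uniform signs $a_1,\dots,a_m$.
3. The seller names one number $r_T\in G$ for each group $T$.
4. With $T$ the group containing $J$, let $Z=2r_T\sqrt{|T|}\,a_JO-r_T^2$. Up to a fixed shift, the payment is
$$\frac1\Delta\Big((|\alpha|+\xi\alpha)Z+\xi(\beta O+\gamma-\tau)\Big).$$

Put $h_T=|T|^{-1/2}\sum_{j\in T}a_jp_j$. Given the signs and given $J\in T$, the expectation of $Z$ is $h_T^2-(r_T-h_T)^2$. The coefficient of $Z$ is nonnegative, so after either announcement it is optimal to name the grid point nearest to $h_T$. Then $(r_T-h_T)^2\le(1+h_T^4)/K^2$.

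Averaging over the signs gives $Eh_T^2=|T|^{-1}\sum_{j\in T}p_j^2$ and $Eh_T^4\le3$. Hence

$$EZ=\frac1m\sum_jp_j^2-\varepsilon,\qquad 0\le\varepsilon\le4/K^2.$$

The value of announcing 1, less the value of announcing 0, is $\frac2\Delta(\Phi(p)-\tau-\alpha\varepsilon)$. Since $|\alpha\varepsilon|\le\Delta/2$, a lie costs at least 1.

The payments range over an interval of length at most $C'\sqrt n$, where $C'\ge1$ depends only on $\varphi$, $\Delta$ and $\tau$. For $B\ge C'$, take $n=\lfloor(B/C')^2\rfloor$, which lies between 1 and $m$, and shift the payments into $[0,B]$. The worst-case leak is at most $\ln2+(m/n)\ln|G|$, as required. If $\alpha=0$, steps 2 and 3 can be omitted. □

## Related Work

**Proper Scoring Rules and Properties** Scoring rules (Savage 1971) elicit a whole belief. Lambert and Shoham (2009) characterized the multiple-choice questions that can be elicited on their own. Frongillo and Kash (2021) study how many real numbers a single report must contain, and show under regularity conditions that entropy needs as many as the full distribution. Theorem 3 is a counterpart measured in information. It allows interaction and approximation, and places no regularity conditions on the reports. The reweighted score in Mechanism 3 resembles their construction for Bayes risks.

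Casalaina-Martin et al. (2017) and Azrieli et al. (2025) show that additional observations enlarge what can be elicited. Theorem 2 determines, for its scenarios and up to a logarithm, how observations substitute for money and disclosure.

**Mechanism Design** Randomized multi-round elicitation appears in rational proofs (Azar & Micali 2012) and in dynamic belief elicitation (Chambers & Lambert 2021). Fadel and Segal (2009) count the extra communication that incentives require in allocation problems. Eilat, Eliaz, and Mu (2021) measure a mechanism's loss of privacy by relative entropy, as we do. Cummings, Pennock, and Vaughan (2016) protect forecasts by having a trusted operator randomize payments, which is the idea behind Proposition 2. Trading the frequency of inspection against its consequences, as in Proposition 1, goes back at least to Becker (1968). We know of no earlier bound showing that such audits are nearly optimal among interactive elicitation mechanisms.

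**Techniques** Measuring a protocol by the information in its transcript is standard in communication complexity (Chakrabarti et al. 2001). Lemma 1 is the known variational principle of entropy-regularized control (Ziebart, Bagnell, & Dey 2010). Smoothing a single maximum and then exchanging variables one at a time is Lindeberg's method, in the form used by Chatterjee (2005). Keeping complex sums inside a sector is a familiar way to show that partition functions do not vanish (Barvinok 2016). The step we add is that one sector survives any alternation of chance and choice, which lets the exchange argument apply to whole conversations.

Moment-matching priors come from the estimation of functionals (Lepski, Nemirovski, & Spokoiny 1999; Wu & Yang 2016). The base scenario of Theorem 2 is a standard secret-sharing construction from linear codes. The random sums in Mechanism 3 are those of Alon, Matias, and Szegedy (1999).

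## Conclusion and Future Research

We have bounded what a seller must disclose in order to be believed. In the worst case, no finite conversation improves on a random audit by more than a factor logarithmic in the stake and the number of checks. Some questions, such as quadratic statistics of forecasts, can be answered with much less disclosure. Whenever full revelation has a bounded stake, a trusted third party removes the dependence on the length of the secret.

Several questions remain. We do not know whether the logarithm in Theorem 2 is needed. The exponent 2 for 1-blind scenarios is attained, but for $k\ge2$ we have not determined whether $1+1/k$ can be replaced by 1.

Our scenarios also rely on the checks being unknown during the conversation. A buyer who knows them in advance can ask about the checked parts alone, and the worst case for such a buyer is open. Finally, our bounds concern Shannon information. They do not exclude cryptographic mechanisms for computationally limited agents, and Proposition 2 indicates how much such mechanisms might gain.
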